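# Idle Time Sets the Regret: Near-Tight Bounds for Bandit Routing under a Concave Switching Tax

Claude

*Autonomous unpublished manuscript*

## Abstract

A router that returns to a model pays for the context that model has missed. Anonymous (2026) show that this tax forces nearly linear bandit regret when cache retention $q$ is below 1. Their lower bound vanishes at $q=1$ and does not cover bounded windows or session resets. We determine the minimax regret, up to logarithmic factors, for every known tax that is a non-decreasing concave function of the destination's idle time. Losses are oblivious and lie in $[0,1]$, and all $K$ arms share one tax. If a switch after $s$ idle rounds costs $s^\alpha$ with $0\le\alpha\le1$, the regret for fixed $K$ is $\tilde\Theta(T^{\max\{2/3,\,1/(2-\alpha)\}})$. A square-root tax therefore has the same exponent as a unit tax, although mini-batched EXP3 pays $\Omega(T^{3/4})$ under it. The lower bound hides the best arm in disagreements too rare to repay their inspection. The matching learner compares two arms on a random Cantor set and bets on its own estimates, which cancels the cross terms in their second moment. For linearly growing contexts we also obtain the rate under session resets for every $q$. In a single session with tax $\lambda\le1$ per round of context, the regret at $q=1$ is $\Theta(\min\{T,\sqrt{KT}+\lambda KT\})$, so full retention does not remove linear regret.

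## 1 Introduction

A per-step router learns which model is best by calling different models, and every change of model is billed. Anonymous (2026) model this as a $K$-armed bandit in which a switch at round $t$, to an arm last played at $t_{\rm seen}$, costs $\lambda(t-q\,t_{\rm seen})$. For $\lambda\le1$, $q<1$ and large $T$, their Theorem 3 places the regret between $\tilde\Omega(((1-q)\lambda)^{1/3}T)$ and $\tilde O((\lambda K)^{1/3}T)$. Their measurements put $q$ between 0.81 and 0.99, and their best predictor of bills uses $q=1$ with block rounding. At $q=1$ the lower bound is zero.

**The idle tax.** The cost of a switch has two parts:

$$\lambda(t-q\,t_{\rm seen})=(1-q)\lambda t+q\lambda\,(t-t_{\rm seen}). \tag{1}$$

The first is paid on every switch, and the theory of constant switching costs applies to it. The second depends on the idle time $s=t-t_{\rm seen}$. It makes rapid alternation cheap and a late return expensive. We study a general tax $f(s)$ of this kind and call $f$ the profile.

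**A threshold at the square root.** For $f(s)=s^\alpha$ with $0\le\alpha\le1$ we prove that the minimax regret is

$$\tilde\Theta\Big(\min\big\{T,\ K^{1/3}T^{2/3}+(KT)^{1/(2-\alpha)}\big\}\Big). \tag{2}$$

For fixed $K$ the exponent stays at $2/3$ until $\alpha=1/2$ and then rises to 1.

**Why the tax is squared.** Inspecting a second arm during a stretch of $h$ rounds costs about $f(h)$. To keep one inspection from revealing the best arm, the adversary must let arms differ at random over whole stretches. But a learner that finds such a difference can earn up to $h$ from it. The adversary can therefore afford differences on only a fraction $f(h)/h$ of the stretches. Over long horizons, and when $f(h)\le h$, the tax at scale $h$ acts like a constant switching cost of $f(h)^2/h$. This quantity stays bounded exactly when $f(h)=O(\sqrt h)$.

**Contributions.** The results are collected in Table 1. All concern oblivious losses in $[0,1]$, bandit feedback and a known tax common to all arms.

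*Table 1: Results and where they are proved.*

| claim | bound | basis |
|---|---|---|
| One formula gives the regret of every non-decreasing concave profile | $\tilde\Theta(\Phi)$, with $\Phi$ in Eq. 4 | Thm. 1 |
| Power-law taxes have a threshold at $\alpha=1/2$ | Eq. 2 | Cor. 1 |
| Windows and session resets are settled for every $q$, up to logarithms | Eq. 5 | Thm. 2; linear growth, $\lambda\le1$ |
| Regret in one growing session is linear for every $q$ | at least $\min\{1,\lambda K\}\,T/16$ | Cor. 2; linear growth, $\lambda\le1$ |

## 2 Related Work

**Bandits with switching costs.** Mini-batching (Arora et al., 2012) and the multiscale random walk of Dekel et al. (2014) give $\tilde\Theta(K^{1/3}T^{2/3})$ for a unit cost, and Gan (2026) determines the logarithmic factor. Koren et al. (2017) let the cost depend on the pair of arms, Rouyer et al. (2021) let it depend on the index of the switch, and Cesa-Bianchi et al. (2026) treat feedback graphs. None of these costs depends on idle time. In recharging bandits (Kleinberg & Immorlica, 2018) a concave function of idle time is a stochastic reward, so waiting helps. Our lower bound reuses the walk of Dekel et al. The walk alone is not enough here, because a short burst of cheap switches measures the gap between two arms.

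**Learning with probes.** Previewing the better of two sampled actions yields a gain that offsets the learner's instability (Bhaskara et al., 2023; Di Gregorio et al., 2026; Guan, 2026). Our learner has no previews. The closest idea is the detour of Gan (2026), which uses an observed loss to cancel temporal covariances inside a block at constant switching cost. We perform a cancellation of this type recursively, on a sampling set that is affordable at every time scale. Russo et al. (2024) prove lower bounds for best-action queries with two arms that rarely disagree, and Bacchiocchi et al. (2026) use correlated arms under bandit feedback. Our main instance joins rare disagreement to the multiscale walk. The outer update of our learner is standard log-barrier mirror descent (Foster et al., 2016; Wei & Luo, 2018).

## 3 The Regret and Its Closed Form

**Setting.** Fix $2\le K\le T$. An adversary chooses losses $\ell_1,\dots,\ell_T\in[0,1]^K$ in advance. In round $t$ a randomised learner plays $i_t$ and sees only $\ell_t(i_t)$. A switch is a round $t\ge2$ with $i_t\ne i_{t-1}$. Its idle time is $t-t_{\rm seen}$, where $t_{\rm seen}$ is the previous round in which $i_t$ was played, or 0 if there is none. The learner knows $K$, $T$ and the tax rule. The minimax regret is

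$$R^*=\inf_{\rm learner}\ \sup_{\ell}\ \Big(\mathbb E\Big[\sum_t\ell_t(i_t)+\text{total tax}\Big]-\min_i\sum_t\ell_t(i)\Big).$$

Let $L=\log_2(2T)$. The symbols $\gtrsim$, $\lesssim$ and $\asymp$ hide absolute constants. In our results $R^*=\tilde\Theta(G)$ means $GL^{-3/2}\lesssim R^*\lesssim GL^2$.

**Profiles.** A profile is a non-decreasing concave function $f:[0,\infty)\to[0,\infty)$. A switch with idle time $s$ costs $f(s)$. Eq. 1 at $q=1$ is the profile $\lambda s$. A fixed context with rebuild price $P$, whose retention $q(s)$ decays convexly with idle time, has profile $P(1-q(s))$. If a fraction of order $u^{\alpha-1}$ of each round's tokens survives $u$ further rounds, with $\alpha>0$, then an idle model has missed order $s^\alpha$ tokens. This last example is an idealisation, since it assumes that surviving tokens stay readable from the cache.

**Closed form.** For a time scale $h\in[1,T]$ let $\lambda_h=\min\{1,f(h)/h\}$, and define

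$$\phi(h)=\min\Big\{\lambda_hKT,\ \ \sqrt{Kf(h)T}+\big(K\lambda_hf(h)\big)^{1/3}T^{2/3}\Big\}, \tag{3}$$

$$\Phi=\min\Big\{T,\ \max\Big\{\sqrt{KT},\ \big(Kf(1)\big)^{1/3}T^{2/3},\ \max_{1\le h\le T}\phi(h)\Big\}\Big\}. \tag{4}$$

**Theorem 1 (Regret under a concave tax).** *For every profile $f$ and all $2\le K\le T$,*

$$\Phi\,L^{-3/2}\ \lesssim\ R^*\ \lesssim\ \Phi\,L^2.$$

*The upper bound is attained by a learner that depends on $f$ only through the number $\Phi$.*

The first two entries of the maximum in Eq. 4 are the classical rates, without a tax and with the constant tax $f(1)$. The terms of $\phi(h)$ are specific to idle time. Keeping every arm current at scale $h$ costs $\lambda_hKT$. Searching for a few good stretches costs $\sqrt{Kf(h)T}$. The last term is the classical rate at the reduced cost $\lambda_hf(h)$. All proofs are in App. A.

## 4 The Profile Sets the Rate

### 4.1 Power laws

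**Corollary 1 (Square-root threshold).** *For $f(s)=s^\alpha$ with $0\le\alpha\le1$, the minimax regret is given by Eq. 2.*

Mini-batched EXP3 cannot reach this rate at $\alpha=1/2$. Take $K=2$ and batch length $\tau\le T/2$. On all-zero losses it switches at half of the batch boundaries in expectation and pays $\Omega(T/\sqrt\tau)$. On losses constant within batches, the lower bound of Auer et al. (2002) gives $\Omega(\sqrt{T\tau})$. One of the two is $\Omega(T^{3/4})$, and longer batches have linear regret.

### 4.2 Windows and session resets

Fix $0<\lambda\le1$, $q\in[0,1]$ and an integer $2\le H\le T$.

In the *window model* the context holds $H$ rounds, and a fraction $q$ of its overlap with the destination's last prompt is read back. This is the profile $f(s)=\lambda\big((1-q)H+q\min\{s,H\}\big)$.

In the *reset model* $H$ divides $T$, and the horizon consists of $S=T/H$ sessions. Eq. 1 applies inside each session, with $t$ and $t_{\rm seen}$ counted from the start of that session. The first round of a session is untaxed. The comparator is still one arm for the whole horizon.

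Both models are governed by

$$\Gamma=\sqrt{KT}+\big(\lambda K(1+(1-q)H)\big)^{1/3}T^{2/3}+\min\Big\{\lambda KT,\ \sqrt{\lambda KHT}+(\lambda^2KH)^{1/3}T^{2/3}\Big\}. \tag{5}$$

**Theorem 2 (Windows and resets).** *In the window model $R^*=\tilde\Theta(\min\{T,\Gamma\})$. In the reset model $R^*=\tilde\Theta(\min\{T,\sqrt{KHT},\Gamma\})$.*

At full retention the regret passes through four regimes as sessions accumulate (Table 2).

*Table 2: The reset model at $q=1$ with $1/H\le\lambda\le1/K$, up to logarithms.*

| number of sessions | regret |
|---|---|
| $S\le1/(\lambda K)$ | $\sqrt{KT}+\lambda KT$ |
| $1/(\lambda K)\le S\le K/\lambda$ | $\sqrt{\lambda KHT}$ |
| $K/\lambda\le S\le K/\lambda^4$ | $(\lambda^2KH)^{1/3}T^{2/3}$ |
| $S\ge K/\lambda^4$ | $\sqrt{KHT}$ |

In the third regime retention has replaced the rebuild price $\lambda H$ by $\lambda^2H$. In the fourth, choosing one model per session is optimal up to logarithms.

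### 4.3 One growing session

The case $H=T$ of the reset model is the setting of Theorem 3 of Anonymous (2026).

**Corollary 2 (Linear regret at every retention).** *Under Eq. 1 with $0<\lambda\le1$ and $q\in[0,1]$,*

$$R^*=\tilde\Theta\Big(\min\Big\{T,\ \sqrt{KT}+\lambda KT+\big((1-q)\lambda K\big)^{1/3}T\Big\}\Big).$$

*Moreover $R^*\ge\min\{1,\lambda K\}\,T/16$ for every $q$, and $R^*\asymp\min\{T,\sqrt{KT}+\lambda KT\}$ at $q=1$.*

The earlier lower bound thus gains a factor $K^{1/3}$ and a term $\lambda KT$, up to the cap $T$. For $\lambda K\le1$, raising retention stops improving the rate once $1-q\le(\lambda K)^2$.

## 5 Two Hard Instances

**Setting.** In this section the tax is any non-negative function of the sequence of arms played. Fix $N\ge1$ disjoint intervals of $h$ rounds each, called blocks and numbered in time order, and put $T'=Nh$. Let $A_n$ be the set of arms played in block $n$, and let $F_n$ be the first of them. Define

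$$X=\sum_{n=1}^N(|A_n|-1),\qquad Y=\#\{n\ge2:F_n\ne F_{n-1}\}.$$

So $X$ counts extra arms within blocks, and $Y$ counts changes of the opening arm. Neither counts repeated switches inside a block, so both bounds below hold even if those are free.

**Proposition 1 (Hidden bonus).** *Suppose every sequence of arms pays tax at least $aX$, where $a>0$. Then for every integer $1\le r\le\min\{N,K/2\}$,*

$$R^*\ge\tfrac14\min\{rh,\ aKN/r\}.$$

**Proposition 2 (Rare disagreement).** *Suppose every sequence of arms pays tax at least $\max\{aX,\ b(Y-Y_0)\}$, where $a,b>0$ and $Y_0\ge0$. With $\mu=\min\{1,a/h\}$,*

$$R^*\gtrsim L^{-3/2}\min\Big\{\mu T',\ (K\mu a)^{1/3}T'^{2/3},\ (Kb)^{1/3}T'^{2/3},\ T'\sqrt{K/(Y_0+1)}\Big\}.$$

In the second instance all arms usually copy one common bit for a whole block. Each arm uses a private bit instead with probability of order $\mu$, and the private bit of the best arm is slightly biased. The drifting mean of the common bit hides this bias from a learner that stays on one arm. A learner that inspects further arms earns back at most half of its tax in expectation.

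## 6 A Learner That Meets the Bound

If $\Phi=T$, hold one arm. Otherwise write $R=\Phi$, so that $K\le\sqrt{KT}\le R<T$. Choose powers of two $\tau=2^D$ and $m=2^d$ with

$$R/K\le\tau<2R/K,\qquad T/(2R)<m\le T/R.$$

Then $0\le d\le D\le L-1$. Put $\beta=1/(8L)$. The learner works in blocks of $\tau$ rounds and makes $m$ probes in each.

**Where to probe.** Halve a block repeatedly, so that intervals at depth $j$ have length $2^{D-j}$. The probes will occupy $m_j=2^{e_j}$ of them, where

$$e_j=\min\big\{d,\ \max\{\lceil j/2\rceil,\ j-D+d\}\big\}. \tag{6}$$

Here $e_0=0$, $e_D=d$ and $e_{j+1}-e_j\in\{0,1\}$. Call a depth $j<D$ *branching* if $e_{j+1}=e_j+1$. Where the term $\lceil j/2\rceil$ is active, every second depth branches, as in a Cantor set of dimension $1/2$.

**Comparing two arms.** Fix arms $I$ and $J$, possibly equal. The procedure $\mathrm{Compare}(v,p)$ plays through an interval $v$ of depth $j$ and returns a number. All its coins are fresh.

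1. If $j=D$, toss a coin with heads probability $p$. On heads, play $I$ and return $(\ell-\frac12)/p$. On tails, play $J$ and return $-(\ell-\frac12)/(1-p)$. Here $\ell$ is the observed loss.
2. If $j<D$ is not branching, pick one half of $v$ uniformly. Run Compare on it with the same $p$ and return the result. On the other half hold a single arm, which is $I$ with probability $p$ and $J$ otherwise.
3. If $j$ is branching, run Compare on the left half with $p$ and obtain $y_1$. Run it on the right half with $p-\theta_jy_1$, where $\theta_j=\beta2^j/m_j^2$, and obtain $y_2$. Return $(y_1+y_2)/2$.

Step 3 bets that the arm which looked better on the left is also better on the right.

**Proposition 3 (The bets pay for the estimate).** *Run Compare on a block with $p=1/2$. Let $y$ be its result, $\mathcal L$ the total loss it incurs, and $\bar\ell(i)$ the mean loss of arm $i$ in the block. Every call has $p\in[1/4,3/4]$, the result satisfies $|y|\le2$, and*

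$$\mathbb E\,y=\bar\ell(I)-\bar\ell(J),\qquad \mathbb E\big[\mathcal L+\beta\tau y^2\big]\le\tau\,\frac{\bar\ell(I)+\bar\ell(J)}2+\frac{4\beta\tau}m .$$

The bet $\theta_j$ is at most $\beta$ precisely when $m_j\ge2^{j/2}$. This is where the dimension $1/2$ comes from.

**Across blocks.** Let $x_1$ be uniform on the arms. In block $n$, draw $I$ and $J$ independently from $x_n$, run Compare with $p=1/2$, and obtain $y_n$. Then set

$$x_{n+1}=\arg\min_{x}\Big\{\beta y_n\frac{x(I)}{x_n(I)}+\mathcal B(x,x_n)\Big\},\qquad \mathcal B(x,x')=\sum_i\Big(\frac{x(i)}{x'(i)}-1-\ln\frac{x(i)}{x'(i)}\Big), \tag{7}$$

where $x$ ranges over positive probability vectors. The stability cost of this update is at most $\beta\tau y_n^2$, which Prop. 3 has already paid.

## 7 Conclusion

For a concave tax common to all arms, Eq. 4 gives the adversarial minimax regret up to logarithms. Full retention leaves it linear in one growing session. Under a bounded window and over long horizons, full retention lowers the effective price of a switch from $\lambda H$ to $\lambda+\lambda^2H$. The general bounds differ by a factor $L^{7/2}$. We do not treat arm-dependent prices or non-concave profiles, such as a hard cache expiry. The results are worst-case and make no claim about typical agent workloads.

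## A Proofs

**Standing facts.** A profile is non-decreasing and $f(s)/s$ is non-increasing. Hence, for positive arguments:

- (F1) $f(s)\le f(h)\max\{1,s/h\}$.
- (F2) $f(s+s')\le f(s)+f(s')$.

We use one published result. Without a tax, the minimax regret over $n$ rounds is $\asymp\min\{n,\sqrt{Kn}\}$ (Auer et al., 2002; Audibert & Bubeck, 2009). In particular $R^*\gtrsim\sqrt{KT}$ in all our models.

### A.1 Proposition 1: hidden bonus

Run the learner on losses that all equal 1. If $\mathbb EX\ge KN/(4r)$ in this run, its regret is at least $aKN/(4r)$.

Otherwise choose a uniform arm $\chi$ and an independent uniform set of $r$ blocks. Lower the loss of $\chi$ to 0 on those blocks. Each arm–block pair is altered with probability $r/(KN)$, and the original run visits $N+X$ pairs. It therefore meets an altered pair with probability at most $r/K+1/4\le3/4$.

If it meets none, the learner with the same random seed plays identically on the altered losses, and loses $rh$ more than $\chi$. Arm $\chi$ is best in every round, so no run has negative regret. The expected regret is at least $rh/4$. □

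### A.2 Proposition 2: rare disagreement

Suppose a learner has regret at most $R>0$ on every loss sequence. Set

$$\pi=\mu/12,\qquad \Delta=8R/T',\qquad \varepsilon=\Delta/\pi,\qquad \Delta'=\Delta/(1-\pi).$$

If $\varepsilon>1/16$, then $R\gtrsim\mu T'$ and we are done. Assume $\varepsilon\le1/16$. Note that $\Delta'\le\min\{\varepsilon,2\Delta\}$.

**The walk.** For $1\le n\le N$, let $\mathrm{pa}(n)$ be $n$ minus the largest power of two dividing $n$. Put $W_0=0$ and $W_n=W_{\mathrm{pa}(n)}+\xi_n$, with independent $\xi_n\sim\mathcal N(0,\sigma^2)$ and $\sigma=1/(32L)$. Each $W_n$ is a sum of at most $L$ increments, so

$$\Pr\big(\max_n|W_n|>1/8\big)\le2Te^{-8L}\le1/8. \tag{8}$$

Intervals $(\mathrm{pa}(n),n]$ of equal length are disjoint. Hence each integer lies in at most $L$ of these intervals.

**The losses.** Outside the blocks all losses are 0. In block $n$, draw a common bit $C_n$ whose mean is $\frac12+W_n$ clipped to $[1/8,7/8]$. Each arm independently *dissents* with probability $\pi$. The bit $Z_{n,k}$ of arm $k$ is an independent private bit if the arm dissents, and is $C_n$ otherwise. This bit is the arm's loss in every round of the block. Given the walk, different blocks are independent.

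Under $P_0$ all private bits have mean $1/2$. Under $P_i$, for $1\le i\le K$, those of arm $i$ have mean $1/2-\varepsilon$ instead.

**Step 1: inspection earns little.** Work under any of these laws. Condition on the walk, the learner's seed and all earlier blocks, so that $F_n$ is fixed. The learner's loss in block $n$ equals $hZ_{n,F_n}$ unless $|A_n|\ge2$ and some arm of $A_n$ dissents. In that case it is smaller by at most $h$.

Whether $|A_n|\ge2$ is determined by $Z_{n,F_n}$. Each value of this bit has probability at least $1/8$. Given its value, $F_n$ therefore dissents with probability at most $\pi\cdot\frac9{16}\cdot8\le5\pi$. When a further arm is first played in the block, its dissent coin is independent of everything seen so far, so it dissents with probability $\pi$. The expected total saving is thus at most $6\pi h\,\mathbb EX\le a\,\mathbb EX/2$. This is at most half of the expected tax.

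Let $N_i=\#\{n:F_n=i\}$. Under $P_i$ with $i\ge1$, the conditional mean of $Z_{n,F_n}-Z_{n,i}$ is $\Delta\mathbf 1[F_n\ne i]$. Under $P_0$ all arms have the same conditional mean. Comparing with arm $i$ under $P_i$, and with any fixed arm under $P_0$, gives

$$R\ge\Delta h\,\mathbb E_i[N-N_i],\qquad R\ge\tfrac12\mathbb E_0[\text{tax}].$$

Consequently

$$\mathbb E_iN_i\ge\tfrac78N,\qquad \mathbb E_0X\le2R/a,\qquad \mathbb E_0Y\le Y_0+2R/b. \tag{9}$$

**Step 2: a record of the game.** Under $P_i$ define $V_n=W_n-\Delta'\mathbf 1[F_n=i]$, so that $V_n=W_n$ under $P_0$. The record starts with the learner's seed. For $n=1,\dots,N$ it then lists:

- (a) $V_n$, after which the record stops for good if $|V_n|>1/4$;
- (b) $Z_{n,F_n}$;
- (c) $C_n$, if the learner plays a second arm in the block;
- (d) the bits of the further arms, in the order in which they are first played.

Until it stops, the record determines the learner's actions. Let $Q_i$ be its law under $P_i$. By Eq. 8 and $\Delta'\le1/8$, it stops with probability at most $1/8$.

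Let $G_i=N_i/N$ if the record does not stop, and $G_i=0$ otherwise. This is a function of the record with values in $[0,1]$. Eq. 9 gives $\mathbb E_iG_i\ge3/4$, whereas $\frac1K\sum_i\mathbb E_0G_i\le1/K\le1/2$. The average total variation distance between $Q_0$ and $Q_i$ is therefore at least $1/4$. By the inequalities of Pinsker and Jensen,

$$\sum_{i=1}^K\mathrm{KL}(Q_0\|Q_i)\ge K/8. \tag{10}$$

**Step 3: the record carries little information.** We apply the chain rule to the four kinds of entry. We use the following bound. If $0<u_0\le3\pi/2$ and $|u/u_0-1|\le7\varepsilon$, then $u_0/2\le u\le1/2$, and

$$\mathrm{KL}\big(\mathrm{Ber}(u_0)\|\mathrm{Ber}(u)\big)\le\frac{(u-u_0)^2}{u(1-u)}\le300\,\pi\varepsilon^2. \tag{11}$$

(a) Put $V_0=0$, and let $F_0$ be a symbol that is not an arm. Given the earlier record, $V_n$ is Gaussian with variance $\sigma^2$. Its mean is $V_{\mathrm{pa}(n)}$ under $Q_0$, and is $V_{\mathrm{pa}(n)}+\Delta'(\mathbf 1[F_{\mathrm{pa}(n)}=i]-\mathbf 1[F_n=i])$ under $Q_i$. Summed over $i$, the divergence is at most $(\Delta'/\sigma)^2\mathbf 1[F_n\ne F_{\mathrm{pa}(n)}]$.

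If $F_n\ne F_{\mathrm{pa}(n)}$, then $(\mathrm{pa}(n),n]$ contains one of the $Y+1$ indices $k\ge1$ with $F_k\ne F_{k-1}$. This happens for at most $L(Y+1)$ values of $n$.

(b) Since $|V_n|\le1/4$ and $\Delta'\le1/8$, no clipping occurs. The bit has mean

$$(1-\pi)\big(\tfrac12+W_n\big)+\pi\big(\tfrac12-\varepsilon\mathbf 1[F_n=i]\big)=\tfrac12+(1-\pi)V_n$$

under every law. The divergence is zero.

(c) The conditional laws under $Q_0$ and $Q_i$ agree unless $F_n=i$. Given the earlier record, in which $Z_{n,F_n}=z$, the probability that $C_n\ne z$ is

$$\frac{\pi\,\Pr(C_n=1-z\mid V_n)\,\Pr(\text{private bit}=z)}{\Pr(Z_{n,F_n}=z\mid V_n)} .$$

By (b), the denominator is the same under both laws and is at least $1/4$. Under $Q_0$, the first probability in the numerator lies in $[1/4,3/4]$ and the second is $1/2$, so the ratio is at most $3\pi/2$. Under $Q_i$, each of these two probabilities moves by at most $\varepsilon$. The ratio changes by a relative amount of at most $6\varepsilon+8\varepsilon^2\le7\varepsilon$, and Eq. 11 applies.

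(d) The conditional laws agree unless the arm is $i$. In that case its bit differs from $C_n$ with probability $\pi/2$ under $Q_0$ and $\pi(\frac12\pm\varepsilon)$ under $Q_i$. Eq. 11 applies again.

There are at most $2X$ entries of kinds (c) and (d), and each contributes for a single $i$. Together with Eqs. 9 and 10, this gives

$$K\lesssim\pi\varepsilon^2\,\mathbb E_0X+\Delta^2L^3\,\mathbb E_0[Y+1]\lesssim\frac{R^3}{\mu aT'^2}+\frac{L^3R^3}{bT'^2}+\frac{L^3R^2(Y_0+1)}{T'^2}.$$

One of the three terms is $\gtrsim K$. Solving for $R$ in each case proves the proposition. □

### A.3 Theorem 1: lower bound

**Lemma 1 (One scale).** *In the setting of §5, suppose the tax is always at least $a\max\{X,Y-Y_0\}$, where $a>0$. Let $\mu=\min\{1,a/h\}$. Then*

$$R^*\gtrsim L^{-3/2}\min\Big\{T',\ T'\sqrt{K/(Y_0+1)},\ \mu KT',\ \sqrt{KaT'}+(K\mu a)^{1/3}T'^{2/3}\Big\}.$$

*Proof.* Put $u=\mu T'$, $v=\sqrt{KaT'}$ and $w=u^{1/3}v^{2/3}$. The last two entries of the minimum are $Ku$ and $v+w$. Prop. 2 with $b=a$ gives

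$$R^*\gtrsim L^{-3/2}\min\big\{u,\ w,\ T'\sqrt{K/(Y_0+1)}\big\}.$$

If $v\le2u$, then $v/2\le w\le2u$, so $\min\{u,w\}\ge(v+w)/6$. If $v>2u$ and $\mu=1$, then $\min\{u,w\}=T'$. The lemma follows in both cases.

In the remaining case $v>2u$ and $\mu<1$. Then $u=aN$, $w\le v$ and $v/h=Ku/v<K/2$. Apply Prop. 1 with $r=\min\{N,\max\{1,\lfloor v/h\rfloor\}\}$. We have $rh\ge\min\{T',v/2\}$ and $aKN/r\ge\min\{Ku,v\}$. Hence $R^*\ge\frac18\min\{T',Ku,v\}$. □

**Lemma 2 (Charging a profile).** *Let $1\le h\le T/2$ be an integer, let $B_n=(nh,(n+1)h]$, and take the blocks $B_1,\dots,B_N$ with $N=\lfloor T/h\rfloor-1$. Then $T'\ge T/3$. Under a profile $f$, the tax is at least $\frac18f(h)\max\{X,Y\}$.*

*Proof.* The first claim holds because $\lfloor x\rfloor-1\ge x/3$ for $x\ge2$. For $0\le n<N$ let $k_n$ be a most played arm of $B_n$, and put $M=\sum_{n=1}^N|A_n\setminus\{k_{n-1}\}|$.

Take $i\in A_n\setminus\{k_{n-1}\}$. It is absent from at least $h/2$ rounds of $B_{n-1}$. After each such round, the next play of $i$ is a switch that lies in $B_{n-1}\cup B_n$, and the idle period of that switch contains the round. So the idle times of the switches to $i$ in these two intervals sum to at least $h/2$. By (F2) and (F1), they cost at least $f(h/2)\ge f(h)/2$. Each switch is counted for at most two values of $n$, so the tax is at least $f(h)M/4$.

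Clearly $X\le M$. If $n\ge2$ and $F_n\ne F_{n-1}$, then $|A_{n-1}|\ge2$ or $F_n\ne k_{n-1}$. Hence $Y\le X+M\le2M$. □

We may assume $f(1)>0$, since otherwise $f=0$ and $\Phi=\sqrt{KT}$. Given a real $h\in[1,T]$, put $h'=\min\{\lfloor h\rfloor,\lfloor T/2\rfloor\}$. Then $h/3\le h'\le h$, so $f(h')\ge f(h)/3$ and $\lambda_{h'}\ge\lambda_h$. Lemmas 1 and 2 at scale $h'$, with $a=f(h')/8$ and $Y_0=0$, give $R^*\gtrsim L^{-3/2}\min\{T,\phi(h)\}$.

For blocks of length 1 we have $X=0$, so $a$ may be arbitrarily large in Prop. 2. Lemma 2 allows $b=f(1)/8$ and $Y_0=0$. This gives $R^*\gtrsim L^{-3/2}\min\{T,(Kf(1))^{1/3}T^{2/3}\}$. Together with $R^*\gtrsim\sqrt{KT}$, these bounds cover every entry of Eq. 4. □

### A.4 Proposition 3: the comparison

Write $g_t=\ell_t(I)-\ell_t(J)$, let $\bar g(v)$ be its mean over $v$, and put $\kappa_j=\beta\tau/m_j^2$. Say that a call at depth $j$ is *admissible* if $|p-\frac12|\le2\beta j$. Since $D\le L$, an admissible call has $p\in[1/4,3/4]$.

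We show by downward induction on $j$ that an admissible call makes only admissible calls, and that its result $y$ and its loss $\mathcal L$ satisfy

$$|y|\le2,\qquad\mathbb Ey=\bar g(v),\qquad \mathbb E[\mathcal L+\kappa_jy^2]\le\sum_{t\in v}\big(\ell_t(J)+pg_t\big)+\frac{4\beta\tau}{m\,m_j}. \tag{12}$$

*Depth $D$.* The first two claims are immediate. The expected loss is $\ell_t(J)+pg_t$, and $\kappa_Dy^2\le4\beta\tau/m^2$ because $m_D=m$.

*Non-branching depth.* Here $m_j=m_{j+1}$ and $\kappa_j=\kappa_{j+1}$. The half is chosen uniformly, so $\mathbb Ey=\bar g(v)$. The expected loss on the held half is exactly the sum of $\ell_t(J)+pg_t$ over that half. Adding this to the induction hypothesis gives Eq. 12.

*Branching depth.* Here $e_j<d$, so Eq. 6 gives $e_j\ge j/2$ and hence $\theta_j\le\beta$. Since $|y_1|\le2$, the right call is admissible. Let $v_2$ be the right half. Whatever happened on the left, the conditional mean of $y_2$ is $\bar g(v_2)$. This proves the first two claims.

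Since $m_{j+1}=2m_j$, we have

$$\kappa_jy^2=\kappa_{j+1}y_1^2+\kappa_{j+1}y_2^2+2\kappa_{j+1}y_1y_2 .$$

Apply the induction hypothesis to the left call, and conditionally to the right call. This gives

$$\mathbb E[\mathcal L+\kappa_jy^2]\le\sum_{t\in v}\big(\ell_t(J)+pg_t\big)+\frac{4\beta\tau}{m\,m_j}+\big(2\kappa_{j+1}-\theta_j|v_2|\big)\,\bar g(v_2)\,\mathbb Ey_1 .$$

The last term vanishes, because

$$\theta_j|v_2|=\frac{\beta2^j}{m_j^2}\cdot\frac{\tau}{2^{j+1}}=2\kappa_{j+1}.$$

The proposition is Eq. 12 at $j=0$ and $p=1/2$. □

### A.5 Theorem 1: upper bound

If $\Phi=T$, holding one arm has regret at most $T$. Otherwise run the learner of §6 for $N=\lceil T/\tau\rceil$ blocks, padding the last with zero losses. Padding changes no total loss and can only add tax. Since $\tau<R<T$, we have $N\tau\le2T$.

**Losses.** Let $\hat z_n$ be the vector with entry $y_n/x_n(I)$ at $I$ and zeros elsewhere. For a positive probability vector $u$, first-order optimality in Eq. 7 gives

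$$\beta\langle\hat z_n,x_{n+1}-u\rangle\le\mathcal B(u,x_n)-\mathcal B(u,x_{n+1})-\mathcal B(x_{n+1},x_n).$$

Put $r=x_{n+1}(I)/x_n(I)$. Every summand of $\mathcal B$ is non-negative, so

$$\beta\langle\hat z_n,x_n-x_{n+1}\rangle-\mathcal B(x_{n+1},x_n)\le\beta y_n(1-r)-(r-1-\ln r)\le\beta y_n-\ln(1+\beta y_n)\le\beta^2y_n^2 .$$

The second step maximises over $r>0$, and the third uses $|\beta y_n|\le1/2$. Adding the two displays and summing over $n$ gives

$$\sum_n\langle\hat z_n,x_n-u\rangle\le\frac{\mathcal B(u,x_1)}\beta+\beta\sum_ny_n^2. \tag{13}$$

Let $\bar\ell_n$ be the vector of mean losses in block $n$. By Prop. 3, the conditional mean of $\hat z_n(i)$ given the earlier blocks is $\bar\ell_n(i)-\langle\bar\ell_n,x_n\rangle$. The left side of Eq. 13 therefore has expectation $\mathbb E\sum_n\langle\bar\ell_n,x_n-u\rangle$. Prop. 3 also bounds the loss $\mathcal L_n$ of block $n$:

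$$\mathbb E\mathcal L_n\le\tau\,\mathbb E\langle\bar\ell_n,x_n\rangle-\beta\tau\,\mathbb Ey_n^2+4\beta\tau/m .$$

Let $u$ put weight $1-1/N$ on a best arm and spread weight $1/N$ uniformly over all arms. Then $\mathcal B(u,x_1)\le K\ln N$, and $\tau\sum_n\langle\bar\ell_n,u\rangle$ exceeds the best total loss by at most $\tau$. Multiply Eq. 13 by $\tau$ and combine. The terms in $y_n^2$ cancel, leaving

$$\mathbb E\sum_t\ell_t(i_t)-\min_i\sum_t\ell_t(i)\le\frac{\tau K\ln N}\beta+\tau+\frac{4\beta\tau N}m\lesssim RL^2 .$$

**Every scale is affordable.** Let $U=R^2/(KT)$. Since $N\le2KT/R$, we have $NU\le2R$. We claim that

$$f(R)\le U,\qquad m_jf(2^{D-j})\le2U\quad(0\le j\le D). \tag{14}$$

Because $R=\Phi<T$, Eq. 4 gives $f(1)\le R^3/(KT^2)$, and $\phi(h)\le R$ for all $h\in[1,T]$. So each such $h$ satisfies at least one of the following:

- (i) $f(h)/h\le R/(KT)$;
- (ii) $f(h)\le U$ and $\lambda_hf(h)\le R^3/(KT^2)$.

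At $h=R$, either alternative gives $f(R)\le U$.

Now take $h=2^{D-j}$. If $m_j\le m/h$, then (F1) gives $m_jf(h)\le mf(1)\le U$. Otherwise Eq. 6 gives $m_j\le\min\{m,\sqrt{2\tau/h}\}$, and in all cases $m_j\le\tau/h$. Three cases remain.

- Under (i), $m_jf(h)\le\tau R/(KT)\le U$.
- Under (ii) with $\lambda_h=1$, $m_jf(h)\le mR^3/(KT^2)\le U$.
- Under (ii) with $\lambda_h<1$, $m_jf(h)\le\sqrt{2\tau\lambda_hf(h)}\le2U$.

This proves Eq. 14.

**Tax.** A block is partitioned into *pieces*, namely the probe rounds and the held halves. The arm is constant on each piece. There are $m$ probes, and at most $m_j$ held intervals of depth $j$ for each $1\le j\le D$. By Eq. 14, the sum of $f(|P|)$ over the pieces $P$ of a block is at most $2U(D+1)\le2UL$.

Consider a switch to an arm already played in the current block. It ends a run of the block's other arm, and that run is a union of pieces. The idle time is the length of the run plus one. By (F1) and (F2), the switch costs at most twice the sum of $f(|P|)$ over the run. Runs are disjoint, so all such switches together cost at most $4ULN\le8RL$.

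There are at most $2N$ other switches. The idle times of all switches to one arm sum to at most $2T$. By (F1), $f(s)\le f(R)(1+s/R)$. These switches therefore cost at most $U(2N+2KT/R)\le6R$.

The total regret is $\lesssim RL^2$. □

### A.6 Corollary 1: power laws

Here $f(1)=1$, $\lambda_h=h^{\alpha-1}$ and $\sqrt{KT}\le K^{1/3}T^{2/3}$. Let $h_*=(KT)^{1/(2-\alpha)}$. If $h_*>T$, then $K>T^{1-\alpha}$, so $\phi(T)\ge T$ and $\Phi=T$.

Suppose $h_*\le T$. Both $\lambda_hKT$ and $\sqrt{Kf(h)T}$ equal $h_*$ at $h=h_*$, so $\phi(h_*)=h_*$. The first is non-increasing in $h$, so $\phi(h)\le h_*$ for $h\ge h_*$. For $h\le h_*$,

$$\phi(h)\le h_*+(Kh^{2\alpha-1})^{1/3}T^{2/3}.$$

The last term is monotone in $h$. It equals $K^{1/3}T^{2/3}$ at $h=1$ and $h_*/K^{1/3}$ at $h=h_*$. Hence $\Phi\asymp\min\{T,K^{1/3}T^{2/3}+h_*\}$, and Thm. 1 applies. □

### A.7 Theorem 2 and Corollary 2

**Window model.** Let $f_0=(1-q)\lambda H$ and $f_1(s)=\lambda\min\{s,H\}$. The window profile lies between $\max\{f_0,f_1\}$ and twice this maximum. Each entry of Eq. 4 depends on at most one value of $f$, is non-decreasing in that value, and at most doubles when it doubles. Hence $\Phi(f)\asymp\max\{\Phi(f_0),\Phi(f_1)\}$.

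For the constant profile $f_0$, a weighted geometric mean gives $\min\{T,\sqrt{Kf_0T}\}\le(Kf_0)^{1/3}T^{2/3}$. So

$$\Phi(f_0)\asymp\min\{T,\ \sqrt{KT}+(Kf_0)^{1/3}T^{2/3}\}.$$

For $f_1$ we have $f_1(1)=\lambda$. The function $\phi$ is non-decreasing on $[1,H]$ and non-increasing on $[H,T]$, and $\phi(H)$ is the last term of Eq. 5. Thus $\Phi(f)\asymp\min\{T,\Gamma\}$, and Thm. 1 applies.

**Reset model, upper bound.** In Eq. 1 the local round is at most $H$. The local idle time is at most both $H$ and the global idle time. So every sequence of arms pays no more than in the window model. Alternatively, run a minimax bandit algorithm over the $S$ sessions and hold one arm in each. This pays no tax and has regret $\lesssim H\sqrt{KS}=\sqrt{KHT}$.

**Reset model, lower bound.** First take as blocks the last $h=\lfloor H/2\rfloor$ rounds of each session. Then $N=S$ and $T'\ge T/3$. All arms but at most one are absent from at least $H/4$ of the first $H-h$ rounds of a session. If such an arm is played in the block, the local idle times of the switches to it sum to at least $H/4$. A switch costs at least $\lambda$ times its local idle time. Hence

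$$\text{tax}\ge\lambda HX/4. \tag{15}$$

Also $Y\le S-1$. Apply Lemma 1 with $a=\lambda H/4$ and $Y_0=S-1$. Here $\mu\ge\lambda/2$ and $T'\sqrt{K/S}\ge\sqrt{KHT}/3$. We obtain the last term of Eq. 5, capped at $\min\{T,\sqrt{KHT}\}$, up to a constant and the factor $L^{-3/2}$.

Next make each of the same $T'$ rounds its own block, so that $X=0$. A change of arm between two consecutive blocks of one session is a switch at a local round $t\ge H/2$. It costs at least

$$\lambda\big(q+(1-q)t\big)\ge\lambda\max\{1,(1-q)H/2\}\ge\tfrac14\lambda\big(1+(1-q)H\big).$$

At most $S-1$ changes cross a session boundary. Apply Prop. 2 with this value of $b$, with $Y_0=S-1$ and with $a$ arbitrarily large. It gives the middle term of Eq. 5, with the same cap and factor. The first term is the untaxed lower bound. This proves Thm. 2. □

**Corollary 2.** Put $H=T$ in the reset model. Then $\sqrt{KHT}\ge T$, and the last term of Eq. 5, capped at $T$, equals $\min\{1,\lambda K\}T$. The middle term is

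$$\asymp(\lambda K)^{1/3}T^{2/3}+((1-q)\lambda K)^{1/3}T,$$

and $(\lambda K)^{1/3}T^{2/3}=(\lambda KT)^{1/3}(\sqrt T)^{2/3}\le\lambda KT+\sqrt{KT}$. This gives the stated rate.

Prop. 1 with Eq. 15 and $N=r=1$ gives

$$R^*\ge\tfrac14\min\{\lfloor T/2\rfloor,\ \lambda KT/4\}\ge\min\{1,\lambda K\}\,T/16 .$$

At $q=1$ the idle times of each arm sum to at most $T$, so every learner pays tax at most $\lambda KT$. An untaxed minimax algorithm therefore has regret $\lesssim\sqrt{KT}+\lambda KT$, and holding one arm has regret at most $T$. The last display and $R^*\gtrsim\sqrt{KT}$ match the smaller of these two bounds up to a constant. □
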